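# A Waiting-Time Framework for Multiple Testing with Data-Driven ρ-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a multiple testing procedure depends on the statistic that ranks the hypotheses, and the best statistic is seldom known before the data are seen. Several methods learn it while controlling the false discovery rate (FDR). In this article we determine what such learning must cost. Fix any pattern in the data that persists when observations are added, and let $T$ be the mean number of null draws needed for the pattern to appear. We construct a procedure that makes a discovery whenever the pattern is present and has FDR at most $m_0/T$, where $m_0$ is the number of true nulls. For patterns formed by individually significant observations, this bound is always optimal within a factor of about two. It is asymptotically exact when the waiting time is insensitive to adding a few points. We deduce a sharp threshold for an arbitrary family of test statistics. If the best statistic in hindsight has $k$ p-values below $t$, they are worth $\kappa=tT$ p-values of a prespecified statistic. A finite-sample procedure realizes this value on every data set, and a lower bound matches it up to lower-order terms that do not depend on the family. We apply the results to the choice among many analyses of one data set and to spatial clusters.

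## 1 Introduction

Large-scale studies rarely come with a single obvious test statistic. In a microbiome study, the same taxa can be tested under many normalizations and covariate adjustments. In brain imaging, the evidence for a location depends on a cluster whose position and shape are unknown. Analysts would like to use whichever statistic works best on the data at hand. Doing so without correction destroys control of the false discovery rate (FDR; Benjamini and Hochberg, 1995).

When the alternative density $f_1$ is known, the optimal ranking is by the local false discovery rate (Lfdr; Sun and Cai, 2007). Qin, Gang and Xia (2023) rank by a ρ-value $f_0/g$, where $f_0$ is the null density and $g$ is any density, and then apply the Benjamini–Hochberg (BH) threshold. Their ρ-BH procedure is valid for every predetermined $g$ and asymptotically optimal for $g=f_1$. To learn $g$ they split the sample and prove asymptotic control of the marginal FDR. They also ask whether splitting loses power. Behind this is a more basic question: how much must any valid procedure lose when $g$ is chosen from the data?

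Finite-sample FDR control with a learned ranking can be obtained by masking, cross-weighting or conformal calibration (Lei and Fithian, 2018; Ignatiadis and Huber, 2021; Yang et al., 2021; Zhao and Sun, 2023; Marandon et al., 2024). The available power guarantees for these methods are asymptotic, or are stated through the estimation error of the learned score. Sharp limits are known for a given two-group model (Nie and Wu, 2023) and for sparse sequence models (Abraham et al., 2024). To our knowledge, no matching upper and lower bounds are available for a general family of statistics.

This article shows that the answer is a waiting time. Suppose that $m$ observations display some pattern, for example that one of the candidate statistics has $k$ p-values below $t$. Let $T$ be the mean number of pure null draws needed to produce the same pattern. Then the FDR level at which the pattern yields discoveries is $m/T$.

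The main results are as follows. First, level $m/T$ is attainable in finite samples for every increasing pattern (Theorem 1). It is essentially optimal when the pattern involves only individually significant observations (Theorem 2). Second, for every family of candidate statistics, one may run BH with the best count in hindsight replaced by $\kappa=tT$. Making $K$ discoveries at $t=\alpha K/m$ is possible once $\kappa\ge K+O(\sqrt{K\log K})$ (Theorem 3). Under the same significance condition, not even one discovery can be guaranteed when $\kappa<K-2\sqrt{K\log K}$ (Theorem 4). Neither bound needs an entropy, smoothness or consistency condition. Third, finite-sample control extends to fixed side information (Theorem 5). Finally, the waiting time can be computed in cases of interest. It gives an expected minimum of Gamma variables for the choice among $N$ analyses, and the percolation threshold for spatial clusters.

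Several ingredients have precedents. Measuring evidence by a number of unseen null results recalls the fail-safe number of Rosenthal (1979). Potentials defined by a random continuation of the data go back to Cover (1965). Abernethy et al. (2008) solve a game of prediction with expert advice using the mean duration of a random walk, and the potential in Section 3.1 is of their type. The first-step identity and the coupling in Lemma 1 are used by Aldous (2016) to prove concentration of hitting times. Bounding the contribution of each null to the FDR by $\alpha/m$ is standard (Fithian and Lei, 2022; Wang and Ramdas, 2022). The new point is that waiting times characterize the attainable FDR.

Section 2 develops the procedures and their optimality. Section 3 gives two applications, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

We first treat one pattern. We then treat a family of statistics at all thresholds simultaneously, and finally add side information.

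### 2.1 Problem formulation

We observe $Z_1,\dots,Z_m$ in a measurable space and test $H_{0,i}:\theta_i=0$ against $H_{1,i}:\theta_i=1$. An observation may be a vector, or a statistic paired with a random covariate. The null law $P_0$, with density $f_0$, is known. We assume the following.

**(A1)** Given $\theta$ and the non-null observations, the null observations are independent with law $P_0$.

The non-null observations are arbitrary. A special case is the two-group model
$$\theta_i\overset{iid}{\sim}\mathrm{Ber}(\pi),\qquad Z_i\mid\theta_i\overset{ind}{\sim}(1-\theta_i)f_0+\theta_if_1. \tag{1}$$

For a possibly randomized rule $\delta\in\{0,1\}^m$, put $R=\sum_i\delta_i$ and
$$\mathrm{FDR}=E\,\frac{\sum_i(1-\theta_i)\delta_i}{R\vee1},\qquad \mathrm{ETP}=E\sum_i\theta_i\delta_i .$$
Let $m_0=\sum_i(1-\theta_i)$. We call a rule *α-valid* if $\mathrm{FDR}\le\alpha E(m_0)/m$ under every law satisfying (A1). This is the guarantee of BH. Under Model (1) it reads $\mathrm{FDR}\le\alpha(1-\pi)$.

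A *configuration* $\omega$ is a finite multiset of observations. We write $+$ for multiset union, $\mathbf Z$ for the observed configuration, and $D_zG(\omega)=G(\omega+z)-G(\omega)$. Let $\xi_n$ be the configuration of the first $n$ terms of an i.i.d. sequence from $P_0$.

**Definition 1.** A *pattern* is a family $\mathcal U$ of nonempty configurations that is closed under adding points. Its *waiting function* and *waiting time* are
$$H(\omega)=E\min\{n\ge0:\ \omega+\xi_n\in\mathcal U\},\qquad T=H(\emptyset).$$
Let $d(\omega)$ be the least number of points that must be added to $\omega$ to enter $\mathcal U$. For an integer $K\ge1$, put $T_K=E\min\{n\ge0: d(\xi_n)<K\}$. Thus $T_1=T$.

Throughout, $d$ is assumed measurable and $T<\infty$.

### 2.2 Motivation, waiting-time ρ-values and fair counts

Consider the pattern "at least $k$ p-values are at most $t$". Its waiting time is $k/t$, so the BH estimate $mt/k$ of the FDR equals $m/T$. The second expression makes sense for every pattern, and we now show that it is attainable.

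For $\omega\notin\mathcal U$, define
$$g_\omega(z)=f_0(z)\{H(\omega)-H(\omega+z)\}.$$
By Lemma 1, $g_\omega$ is a probability density. It is the density of the null draw that completes the pattern, starting from $\omega$.

Read the observations in order, and let $\omega_i$ consist of the first $i$. Give $Z_i$ the ρ-value $\rho_i=f_0(Z_i)/g_{\omega_{i-1}}(Z_i)$, with $\rho_i=\infty$ once $\omega_{i-1}\in\mathcal U$. The reciprocals telescope:
$$\sum_{i=1}^m\frac1{\rho_i}=T\qquad\text{whenever }\mathbf Z\in\mathcal U .$$
When the pattern is present, we can therefore reject one hypothesis, choosing $i$ with probability $1/(T\rho_i)$. Each null has $E(1/\rho_i)\le1$, so the FDR is at most $E(m_0)/T$.

To make many discoveries, no observation may carry too much of the total.

**Definition 2.** A *fair count of size $t$* is a measurable function $G$ on configurations such that $G(\emptyset)=0$ and, for all $\omega$ and $z$,
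$$0\le D_zG(\omega)\le1,\qquad \int D_zG(\omega)\,P_0(dz)\le t .$$

The number of points in a fixed region of null probability $t$ is a fair count of size $t$. The largest count over several such regions usually is not.

> **Algorithm 1. Discoveries from a fair count**
>
> **Input:** the data; a fair count $G$ of size $t$; an integer $K\ge1$.
>
> 1. If $G(\mathbf Z)<K$, reject nothing and stop.
> 2. Order the observations uniformly at random. Let $\phi_i$ be the increase in $G$ when $Z_i$ is added to its predecessors, so that $\sum_i\phi_i=G(\mathbf Z)$.
> 3. Lay half-open intervals of lengths $\phi_i\lfloor G(\mathbf Z)\rfloor/G(\mathbf Z)$ end to end, and draw $U\sim\mathrm{Unif}(0,1)$.
>
> **Output:** the hypotheses whose intervals meet $U+\mathbb Z$.

Step 3 is systematic sampling (Madow, 1949). It selects exactly $\lfloor G(\mathbf Z)\rfloor$ hypotheses, each with probability equal to the length of its interval. Averaged over the order, $\phi_i$ is the Shapley value of $Z_i$ for $G$.

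**Theorem 1.** For every pattern $\mathcal U$ and every $K$ with $T_K>0$, there is a fair count of size $K/T_K$ that equals $K$ on $\mathcal U$. With this count, Algorithm 1 makes $K$ discoveries whenever $\mathbf Z\in\mathcal U$, and under (A1),
$$\mathrm{FDR}\le E(m_0)/T_K .$$
In particular, it is α-valid if $T_K\ge m/\alpha$.

### 2.3 Optimality of the waiting time

We say that a function or a pattern *ignores* points outside $C$ if adding or removing such points never changes it. The lower bounds use one condition.

**(A2)** The pattern ignores points outside a set $C$ with $\gamma:=P_0(C)\le\alpha<1$.

This holds if the pattern involves only hypotheses whose ordinary p-values are at most $\alpha$. The BH rule itself never rejects any others.

**Theorem 2.** Assume (A2).

(a) If some α-valid rule makes a discovery on every data set in $\mathcal U$, then $T\ge(1-\alpha^2)\,m/(2\alpha)$.

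(b) Fix $\alpha$, and consider a sequence of problems with $K\to\infty$, $T_K/T\to1$ and $\alpha T/m\to x<1$. For each $y\in(x\vee\alpha,1)$, there are models of the form (1) under which $P(\mathbf Z\in\mathcal U)\to1$, while every α-valid rule has $P(R\ge1)\le y$.

Thus $m/T$ is always the optimal level within a factor $2/(1-\alpha^2)$. When $K\to\infty$ and $T_K\sim T$, the transition is sharp. Above level $m/T$ the pattern guarantees $K$ discoveries, and below it the pattern does not guarantee one.

**Remark 1.** The factor two in (a) is needed. Take the pattern "for some $k\le m$, at least $k$ p-values are at most $\alpha k/m$", on which BH always rejects. By the identity of Simes (1986), it appears within $\lambda m$ null draws with probability tending to $\min(1,\alpha\lambda)$. Hence $T\sim m/(2\alpha)$.

**Remark 2.** Some condition like (A2) is also needed, because a pattern that requires more than $m$ points never occurs. Without (A2), validity under the global null still forces $P(\xi_m\in\mathcal U)\le\alpha$ in the setting of (a). Hence $T\ge(1-\alpha)m$.

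### 2.4 The data-driven ρ-BH procedure

Let $\mathcal G$ be any countable family of candidate densities. For $g\in\mathcal G$, let $p_g(z)$ be the p-value of the statistic $f_0(z)/g(z)$. We take $p_g$ to be exactly uniform under $P_0$, appending a uniform coordinate to $z$ to break ties if necessary. Only this uniformity is used, so any countable family of test statistics is covered.

The best count in hindsight is
$$W_t(\omega)=\max_{g\in\mathcal G}\#\{z\in\omega:\ p_g(z)\le t\}.$$

**Definition 3.** Let $H_{t,k}$ and $T_{t,k}$ be the waiting function and waiting time of the pattern $\{W_t\ge k\}$. The *effective count* is $\kappa(t,k)=t\,T_{t,k}$, with $\kappa(t,0)=0$.

By Wald's identity, $\kappa(t,k)$ is the mean count of a prespecified statistic, on null data, at the moment when the best statistic reaches $k$. It is nondecreasing in $k$ and satisfies $tk\le\kappa(t,k)\le k$. For a single statistic it equals $k$. By Lemma 1,
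$$G_{t,k}=t\,(T_{t,k}-H_{t,k}) \tag{2}$$
is a fair count of size $t$, equal to $\kappa(t,k)$ whenever $W_t\ge k$. For fixed $t$ and $k$, Algorithm 1 therefore turns $k$ small p-values of a selected statistic into $\lfloor\kappa\rfloor$ discoveries. The FDR bound is the one BH would give to $\lfloor\kappa\rfloor$ p-values of a prespecified statistic.

It remains to choose the threshold from the data. For $K\ge1$, put $a_K(j)=0$ for integers $j<K$, and for $j\ge K$ put
$$a_K(j)=\min\Big[1,\ \frac jK\Big\{\Big(1-\frac1K\Big)a_K(j-1)+\frac1{K(K+1)}\Big\}\Big]. \tag{3}$$
Let $K^+$ be the first $j$ with $a_K(j)=1$. Lemma 3 shows that
$$K^+\le K+4\sqrt{K\log_2(K+1)}+5 .$$

> **Algorithm 2. The waiting-time ρ-BH procedure**
>
> **Input:** the data; a family $\mathcal G$; a level $\alpha\le1$.
>
> 1. For $K=1,\dots,m$, put $t_K=\alpha K/m$, $k_K=\min\{k:\kappa(t_K,k)\ge K^+\}$ and $G_K=G_{t_K,k_K}$.
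> 2. Accept each $K$ independently with probability $a_K(\lfloor G_K(\mathbf Z)\rfloor)$.
> 3. Let $\hat K$ be the largest accepted value, or $0$ if there is none.
>
> **Output:** nothing if $\hat K=0$; otherwise the output of Algorithm 1 for $G_{\hat K}$ and $\hat K$.

Step 2 limits the influence of any one observation on $\hat K$, much like the noisy thresholds used in differential privacy (Dwork and Roth, 2014).

**Theorem 3.** Algorithm 2 is α-valid for every $\mathcal G$ and $m$. It remains α-valid if the $G_K$ are replaced by any fair counts of sizes $t_K$. With the counts of Step 1, on every data set,
$$R\ \ge\ \max\big\{K\le m:\ \kappa\big(t_K,W_{t_K}(\mathbf Z)\big)\ge K^+\big\},$$
where $\max\emptyset=0$.

For comparison, running BH with every $g$ and keeping the longest list gives $\max\{K:W_{t_K}(\mathbf Z)\ge K\}$ rejections, with no error guarantee. Theorem 3 restores the guarantee by replacing the count with the effective count. The next theorem shows that this replacement is necessary, for each family separately.

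**Theorem 4.** Let $\alpha\le1/2$ and $K\ge4$. Suppose that the regions $\{p_g\le t_K\}$, $g\in\mathcal G$, all lie in one set of null probability at most $\alpha$. If
$$\kappa(t_K,k)<K-2\sqrt{K\log K},$$
then no α-valid rule makes a discovery on every data set with $W_{t_K}\ge k$.

**Remark 3.** One might demand a discovery only when the non-null observations by themselves have $W_{t_K}\ge k$. This changes the threshold by at most a factor $1-\alpha$. The proof shows that the weaker demand cannot be met if $\kappa(t_K,k)<(1-\alpha)K-2\sqrt{K\log K}$.

The effective count is close to $k$ whenever the family overfits little on pure noise. In that case the procedure approaches the power of the Lfdr oracle, with no density estimation.

**Proposition 1.** (a) With $n=\lceil k/t\rceil$, we have $\kappa(t,k)\ge k-\sqrt k-E\{W_t(\xi_n)-nt\}$.

(b) Fix $\alpha$ and $\epsilon>0$, and consider Model (1) with known $\pi\le1-(1+\epsilon)\alpha$. The model and $\mathcal G$ may vary with $m$. Suppose that the oracle Lfdr region with marginal FDR $\alpha$ is $\{p_g\le t^*\}$ for some unknown $g\in\mathcal G$. Let $k^*$ be its expected number of rejections, so that $(1-\pi)mt^*=\alpha k^*$. Suppose that for each $t$ the regions $\{p_g\le t\}$ have VC dimension at most $v$, where $v\ge1$ and $k^*/(v\log m)\to\infty$.

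Run Algorithm 2 at level $(1+\epsilon)\alpha/(1-\pi)$ and keep its output with probability $1/(1+\epsilon)$. Then $\mathrm{FDR}\le\alpha$ for every $m$, and
$$\liminf_{m\to\infty}\ \mathrm{ETP}/\mathrm{ETP}_{\rm oracle}\ \ge\ 1-2\epsilon/(1-\alpha).$$

### 2.5 The procedure with side information

Suppose now that each statistic $X_i$ comes with fixed side information $s_i$ and has null law $P_{0,i}$, with density $f_0(\cdot\mid s_i)$. Put $Z_i=(i,X_i)$. Let $P_0$ be the law obtained by drawing an index $i$ uniformly and then a value from $P_{0,i}$.

Every choice of $g(\cdot\mid s)$ and of weights in Qin, Gang and Xia (2023) defines a statistic on this space. Hence $\mathcal G$ may range over both. We replace (A1) by the following.

**(A3)** Given $\theta$ and the non-null statistics, the null $X_i$ are independent with laws $P_{0,i}$. The fair counts ignore points outside a set $C$ such that $P_{0,i}\{x:(i,x)\in C\}\le\gamma<1$ for all $i$.

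To meet the second part, let $C$ be the set where the ordinary p-value is at most $\gamma$. Let every candidate rank the points of $C$ first, and put $G_K=0$ when $t_K>P_0(C)$.

**Theorem 5.** Under (A3), Algorithm 2 has $\mathrm{FDR}\le\alpha/(1-\gamma)$ for every $m$.

Running the algorithm at level $(1-\gamma)\alpha$ therefore gives exact control. The bound on $R$ in Theorem 3 is deterministic, so it still holds over the scales with $t_K\le P_0(C)$. A correction of this kind appears in Döhler et al. (2018), who show that BH with averaged null distribution functions need not control the FDR exactly.

## 3 Applications

### 3.1 Many analyses of the same data

Suppose that each hypothesis has $N$ p-values, one from each of $N$ analyses. Under the null each is super-uniform, but their joint law is unknown and may vary with $i$. The null vectors are independent of each other and of the non-null vectors.

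Let $\Gamma^{(j)}_k$ be the $k$th arrival time of the $j$th of $N$ independent unit-rate Poisson processes, with $\Gamma_k^{(j)}=0$ for $k\le0$. Define
$$\kappa_N(k)=E\min_{j\le N}\Gamma_k^{(j)}=\int_0^\infty P\{\mathrm{Poisson}(u)<k\}^N\,du .$$

**Proposition 2.** Let $n_j(\omega)$ count the points of $\omega$ whose $j$th p-value is at most $t$. Then
$$G(\omega)=\kappa_N(k)-E\min_{j\le N}\Gamma^{(j)}_{k-n_j(\omega)}$$
is a fair count of size $t$ under every such null law. With these counts, Theorem 3 holds with $\kappa_N(k)$ in place of $\kappa(t,k)$. If $NK\le m$, there is a null law for which Theorem 4 holds with the same replacement. Moreover, $\kappa=\kappa_N(k)$ satisfies
$$k\log(k/\kappa)-k+\kappa\le\log N. \tag{4}$$

The FDR estimate $mt/\kappa_N(k)$ is that of BH for $N=1$ and that of Bonferroni for $k=1$. By (4),
$$\kappa_N(k)\ge\max\big\{k-\sqrt{2k\log N},\ \ kN^{-1/k}/e\big\}.$$
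The cost of the search is thus shared among the discoveries. For example, (4) gives $\kappa_{1000}(200)>151$. Searching a thousand analyses then inflates the FDR estimate by a factor below $1.33$, against $1000$ for a Bonferroni correction over analyses. All quantities in the procedure are one-dimensional integrals.

### 3.2 Spatial clusters

Let $Z_i=(p_i,s_i)$ be uniform on $[0,1]\times[0,1]^l$ under the null, where $l\ge2$. Fix a cluster-forming threshold $\gamma$. Among the points with $p_i\le\gamma$, join those within distance $r$ of each other. Let $\mathcal U$ be the pattern that some cluster has diameter at least $1/5$.

A large cluster is usually taken as evidence only that it contains some signal. Our results give the exact level at which it supports discoveries at individual locations. Let $b_c$ be the critical intensity for percolation of a Poisson process in $\mathbb R^l$ with connection distance one.

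**Proposition 3.** Let $r\to0$, $m\gamma r^l\to b\in(0,\infty)$ and $K=o(1/r)$. Then $m/T$ and $m/T_K$ both tend to $b/b_c$. Consequently, for all large $m$:

(a) if $\alpha>b/b_c$, an α-valid rule makes $K$ discoveries whenever such a cluster is present;

(b) if $\gamma\le\alpha<\min(1,b/b_c)$, no α-valid rule makes a discovery whenever such a cluster is present.

## 4 Discussions

The BH estimate $mt/k$ is the number of hypotheses divided by a null waiting time. In that form it extends to every increasing pattern, and to the best of any family of statistics. This also suggests how to choose $g$ in a data-driven ρ-value. The density of the null draw that completes the pattern is enough, and $f_1$ need not be estimated.

The results have several limits.

- The procedures are randomized and require independent nulls.
- The waiting function of a rich family can be costly to compute.
- The margin $K^+-K$ in Algorithm 2 matters when there are few discoveries. Algorithm 1 has no such margin, but its threshold is fixed in advance.
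- The lower bounds assume (A1) and (A2). For fixed side information we have proved only the upper bound.
- Our optimality concerns the FDR level at which a pattern guarantees discoveries. When $\kappa$ is much smaller than $k$, some families may allow more than $\kappa$ discoveries at that level. We have not determined the largest possible number.

## Appendix A. Proofs of Main Theorems and Propositions

We first state four lemmas, which are proved in Appendix B.

**Lemma 1.** For every pattern, $H(\omega)-H(\omega+z)\ge0$, and its $P_0$-integral in $z$ is $\mathbb I(\omega\notin\mathcal U)$. For $\omega\notin\mathcal U$, it is the $P_0$-density of the draw that completes the pattern. For the pattern $\{W_t\ge k\}$, it is at most $1/t$.

Both algorithms can be run on a configuration of any size, with their tuning constants held fixed. Let $\psi(z,\omega)$ be the expectation of $\mathbb I(z\text{ is rejected})/(R\vee1)$ over the randomization, when the input is $\omega+z$.

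**Lemma 2.** For every $\omega$, the integral $\int\psi(z,\omega)P_0(dz)$ is at most $t/K$ for Algorithm 1. It is at most $\alpha/m$ for Algorithm 2 with any fair counts of sizes $t_K$. If the counts ignore points outside $C$, so does $\omega\mapsto\psi(z,\omega)$.

**Lemma 3.** The sequence $a_K(j)$ is nondecreasing in $j$, and $K^+\le K+4\sqrt{K\log_2(K+1)}+5$.

Under (A2) we have $\gamma>0$, since $T<\infty$. For $0\le\lambda<1/\gamma$, let $Q_\lambda$ be the law of $m$ independent observations whose $P_0$-density is $\lambda$ on $C$ and $(1-\lambda\gamma)/(1-\gamma)$ off $C$. For $\lambda\ge1$ this is Model (1), with alternative $P_0(\cdot\mid C)$ and $\pi=(\lambda-1)\gamma/(1-\gamma)$.

**Lemma 4.** Assume (A2).

(i) For $1\le\lambda<1/\gamma$, every α-valid rule has $Q_\lambda(R\ge1)\le\alpha\lambda$.

(ii) The function $F(\lambda)=Q_\lambda(\mathbf Z\notin\mathcal U)$ is nonincreasing, and $\int_0^{1/\gamma}F(\lambda)\,d\lambda\le T/m$.

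Finally, condition on $\theta$. A null $Z_i$ is then independent of the configuration $\mathbf Z_{-i}$ of the other observations. So under (A1),
$$\mathrm{FDR}=E\sum_{i:\,\theta_i=0}\int\psi(z,\mathbf Z_{-i})\,P_0(dz). \tag{5}$$

### A.1 Proof of Theorem 1

Put $t=K/T_K$. Let $H'$ be the waiting function of the pattern $\{d<K\}$, and put $G'=t(T_K-H')$. By Lemma 1,
$$0\le G'\le K,\qquad G'(\emptyset)=0,\qquad \int G'(\omega+z)P_0(dz)-t\le G'(\omega).$$
Also $G'=K$ on $\{d<K\}$. The increments of $G'$ may exceed one, so we construct a fair count below it. Define
$$V_0=(K-d)_+,\qquad V_{n+1}(\omega)=\max\Big\{V_0(\omega),\ \int V_n(\omega+z)P_0(dz)-t\Big\}.$$

We have $V_0\le G'$. Since $d(\omega)-1\le d(\omega+z)\le d(\omega)$, we also have $0\le D_zV_0\le1$. Averages and maxima preserve these bounds on increments. By induction, $V_n\le V_{n+1}\le G'$ and $0\le D_zV_n\le1$ for all $n$.

Let $G=\lim_nV_n$. Its increments lie in $[0,1]$. By monotone convergence, $\int G(\omega+z)P_0(dz)-t\le G(\omega)$. From $V_0\le G\le G'$ we get $G(\emptyset)=0$ and $G=K$ on $\mathcal U$. So $G$ is the required fair count. The FDR bound follows from Lemma 2 and (5).

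If $\mathcal U$ ignores points outside $C$, then so do $d$, every $V_n$ and $G$. ∎

### A.2 Proof of Theorem 2

(a) By Lemma 4, $F(\lambda)\ge1-\alpha(\lambda\vee1)$ for $\lambda<1/\alpha\le1/\gamma$. Hence
$$\frac Tm\ge\int_0^{1/\alpha}\{1-\alpha(\lambda\vee1)\}\,d\lambda=\frac{1-\alpha^2}{2\alpha}.$$

(b) Let $G$ be the fair count of Theorem 1, and fix $\lambda<x/\alpha$. Reveal the observations one at a time under $Q_\lambda$. The increments of $G$ lie in $[0,1]$ and vanish off $C$. Their conditional means and variances are therefore at most $\lambda K/T_K$.

The sum of these $m$ bounds is $\{\alpha\lambda/x+o(1)\}K$, and $\alpha\lambda/x<1$. Chebyshev's inequality for the martingale part gives $Q_\lambda\{G(\mathbf Z)\ge K\}=O(1/K)$. Hence $F(\lambda)\to1$.

Now put $\lambda^*=y/\alpha$, which lies in $(1,1/\alpha)$ and exceeds $x/\alpha$. By Lemma 4(ii),
$$\frac Tm\ge\int_0^{x/\alpha}F(\lambda)\,d\lambda+\Big(\lambda^*-\frac x\alpha\Big)F(\lambda^*).$$
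Both $T/m$ and the integral tend to $x/\alpha$, so $F(\lambda^*)\to0$. By Lemma 4(i), every α-valid rule has $Q_{\lambda^*}(R\ge1)\le y$. ∎

### A.3 Proof of Theorem 3

By Lemma 1, each $G_K$ is a fair count of size $t_K$. Validity follows from Lemma 2 and (5).

Suppose that $\kappa(t_K,W_{t_K}(\mathbf Z))\ge K^+$. Then $W_{t_K}(\mathbf Z)\ge k_K$, so $G_K(\mathbf Z)=\kappa(t_K,k_K)\ge K^+$. By Lemma 3, $K$ is surely accepted, and so $\hat K\ge K$. Every accepted value $L$ has $G_L(\mathbf Z)\ge L$. Therefore $R=\lfloor G_{\hat K}(\mathbf Z)\rfloor\ge\hat K\ge K$. ∎

### A.4 Proof of Theorem 4

Write $t=t_K$, $\kappa=\kappa(t,k)$, $\mathcal U=\{W_t\ge k\}$ and $G=G_{t,k}$. The pattern satisfies (A2). Take
$$\lambda=(1-K^{-1/2})/\alpha\in[1,1/\alpha),\qquad u=\lambda mt=K-\sqrt K .$$
By Lemma 4(i), every α-valid rule has $Q_\lambda(R=0)\ge K^{-1/2}$. It suffices to show that $Q_\lambda(\mathbf Z\notin\mathcal U)<K^{-1/2}$.

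Let $\omega_n$ consist of the first $n$ observations. On $\{\omega_n\notin\mathcal U\}$, Lemma 1 shows that the next increment $\phi$ of $G$ has conditional mean exactly $\lambda t$. For $\beta>0$ and $\phi\in[0,1]$, we have $e^{-\beta\phi}\le1-(1-e^{-\beta})\phi$. By induction on $n$,
$$E\big\{e^{-\beta G(\omega_n)}\,\mathbb I(\omega_n\notin\mathcal U)\big\}\le\exp\{-(1-e^{-\beta})\lambda tn\}.$$

The hypothesis gives $u-\kappa>\sqrt{K\log K}$. Take $n=m$ and $\beta=(u-\kappa)/u$, and use $G\le\kappa$ and $1-e^{-\beta}\ge\beta-\beta^2/2$. This yields
$$Q_\lambda(\mathbf Z\notin\mathcal U)\le\exp\Big\{-\frac{(u-\kappa)^2}{2u}\Big\}<K^{-1/2}.$$

For Remark 3, add $Z_i$ to the configuration only when $\theta_i=1$. The increments then have conditional mean $\pi t/\gamma\ge(\lambda-1)t$. The same argument applies with $u-\alpha K$ in place of $u$. ∎

### A.5 Proof of Theorem 5

Condition on $\theta$, and put $\Psi_i(\omega)=\int\psi((i,x),\omega)\,P_{0,i}(dx)$. A null $i$ contributes $E\Psi_i(\mathbf Z_{-i})$ to the FDR.

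The event $\{Z_i\notin C\}$ is independent of $\mathbf Z_{-i}$ and has probability at least $1-\gamma$. On this event $\Psi_i(\mathbf Z)=\Psi_i(\mathbf Z_{-i})$, by Lemma 2. Hence $(1-\gamma)E\Psi_i(\mathbf Z_{-i})\le E\Psi_i(\mathbf Z)$. Summing and using Lemma 2 again,
$$(1-\gamma)\,\mathrm{FDR}\le E\sum_{i=1}^m\Psi_i(\mathbf Z)=m\,E\int\psi(z,\mathbf Z)P_0(dz)\le\alpha .$$
∎

### A.6 Proof of Proposition 1

(a) Let $\tau$ be the first $j$ with $W_t(\xi_j)=k$. The process $M_j=W_t(\xi_j)-jt$ is a maximum of martingales, hence a submartingale. Therefore
$$\kappa(t,k)\ge tE(\tau\wedge n)=EW_t(\xi_{\tau\wedge n})-EM_{\tau\wedge n}\ge E\min\{k,W_t(\xi_n)\}-EM_n .$$
Now $W_t(\xi_n)$ is at least the count $B\sim\mathrm{Bin}(n,t)$ of one fixed statistic. Finally, $E(k-B)_+\le\frac12E|B-nt|\le\frac12\sqrt{nt}\le\sqrt k$.

(b) The FDR bound follows from Theorem 3. For the power we use the standard bound for a VC class of sets of probability $t$ (Boucheron et al., 2013, Section 13.3). It states that, for a universal constant $L$,
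$$EM_n\le L\sqrt{ntv\log(e/t)}\qquad\text{whenever } nt\ge Lv\log(e/t).$$

Put $K=\lceil k^*/(1+\epsilon)\rceil$ and $k=\lceil k^*/(1+\epsilon/2)\rceil$. Then $t_K\ge t^*$, so $W_{t_K}(\mathbf Z)\ge k$ with probability tending to one. Since $t_K\ge\alpha/m$, part (a) gives $\kappa(t_K,k)=\{1-o(1)\}k$, which eventually exceeds $K^+$. By Theorem 3, $P(R\ge K)\to1/(1+\epsilon)$. Therefore
$$\mathrm{ETP}\ge K\{P(R\ge K)-\mathrm{FDR}\}\ge\{1-\alpha-2\epsilon-o(1)\}k^* .$$
The oracle has $\mathrm{ETP}=(1-\alpha)k^*$. ∎

### A.7 Proof of Proposition 2

Put $h(n)=E\min_j\Gamma^{(j)}_{k-n_j}$ and $w_j=h(n)-h(n+e_j)\ge0$, where $e_j$ is the $j$th unit vector. If some $n_j\ge k$, all the $w_j$ vanish. Otherwise, conditioning on the first of all the arrivals gives $h(n)=N^{-1}\{1+\sum_jh(n+e_j)\}$. Hence $\sum_jw_j=1$.

Let $J$ be the set of analyses in which $z$ has p-value at most $t$. Put $S=\min_j\Gamma^{(j)}_{k-n_j}$ with $n=n(\omega)$. Then
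$$D_zG(\omega)=E\max_{j\in J}\big(S-\Gamma^{(j)}_{k-n_j-1}\big)_+\le\sum_{j\in J}E\big(S-\Gamma^{(j)}_{k-n_j-1}\big)_+=\sum_{j\in J}w_j .$$
The last sum is at most one and has null expectation at most $t$. So $G$ is fair, and $G=\kappa_N(k)$ once some $n_j\ge k$. The proof of Theorem 3 now applies, using each null's own law in (5).

If $NK\le m$, choose uniform p-values for which the $N$ events $\{p_j\le t_K\}$ are disjoint. Their union has probability $Nt_K\le\alpha$. Place the null draws at the arrival times of a Poisson process of rate $1/t_K$. The $N$ counts are then independent unit-rate Poisson processes. Wald's identity gives $\kappa(t_K,k)=\kappa_N(k)$, and Theorem 4 applies.

For (4), Jensen's inequality gives $e^{-\beta\kappa}\le N(1+\beta)^{-k}$ for $\beta\ge0$. Take $\beta=k/\kappa-1$. ∎

### A.8 Proof of Proposition 3

Rescale the cube to have side $L=1/r$. We use two facts about a Poisson process of intensity $b'$ in $\mathbb R^l$ with connection distance one (Penrose, 2003, Chapters 9 and 10). If $b'>b_c$, an infinite cluster exists almost surely. If $b'<b_c$, the size of the cluster of a point added at the origin has an exponential tail.

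Let $b'>b_c$. With probability tending to one, the infinite cluster meets the central ball of radius $L/4$. It then contains a path inside the cube of diameter at least $L/4-1$. So the pattern occurs with probability tending to one.

Let $b'<b_c$, and choose $\epsilon\in(0,1)$ with $(b'+\epsilon)(1+\epsilon)^l<b_c$. Suppose that the sample can be completed to the pattern with fewer than $K$ points. Add an independent Poisson sample of intensity $\epsilon$. By Harris's inequality, it has a point within $\epsilon/2$ of every missing point with conditional probability at least $q^K$, where $q>0$ depends only on $\epsilon$ and $l$.

On that event, the union has a cluster of diameter at least $L/5-\epsilon$ at connection distance $1+\epsilon$. The union is subcritical at this distance, so such a cluster has probability $e^{-\Omega(L)}$. Hence $P(d<K)\le q^{-K}e^{-\Omega(L)}\to0$.

Among $n$ null draws, the number with $p\le\gamma$ is $\mathrm{Bin}(n,\gamma)$. By monotonicity and the law of large numbers, both conclusions transfer to $\xi_n$ with $n=\lfloor b'L^l/\gamma\rfloor$. For all $n$ and $n'$,
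$$n\,P\{d(\xi_n)\ge K\}\le T_K\le T\le n'/P(\xi_{n'}\in\mathcal U),$$
where the last bound uses independent blocks of $n'$ draws. Thus $T_K\sim T\sim b_cL^l/\gamma$.

Part (a) follows from Theorem 1. Part (b) follows from Theorem 2(b), applied with any $K\to\infty$ that is $o(1/r)$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Since $\mathcal U$ is closed under adding points, $H(\omega)=\sum_{n\ge0}P(\omega+\xi_n\notin\mathcal U)\le T$. Hence
$$H(\omega)-H(\omega+z)=\sum_{n\ge0}P(\omega+\xi_n\notin\mathcal U,\ \omega+\xi_n+z\in\mathcal U)\ge0 .$$
Integrate the $n$th term over $z\in A$ against $P_0$. The result is the probability that draw $n+1$ completes the pattern and falls in $A$. Summing over $n$ proves the first two claims.

For the pattern $\{W_t\ge k\}$, let $\sigma$ be the first $n$ with $W_t(\omega+z+\xi_n)\ge k$. Some $g$ then has at least $k-1$ points of $\omega+\xi_\sigma$ in $\{p_g\le t\}$. Choose the first such $g$. The further wait for a draw in this region is geometric with mean $1/t$. Hence $H(\omega)\le H(\omega+z)+1/t$. ∎

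### B.2 Proof of Lemma 2

Generate the random order from independent uniform arrival times. Let $\omega^u$ retain each point of $\omega$ independently with probability $u$. The mean increment assigned to $z$ is
$$\bar\phi(z,\omega)=\int_0^1E\,D_zG(\omega^u)\,du,$$
and $\int\bar\phi(z,\omega)P_0(dz)\le t$. For Algorithm 1,
$$\psi(z,\omega)=\mathbb I\{G(\omega+z)\ge K\}\,\frac{\bar\phi(z,\omega)}{G(\omega+z)}\le\frac{\bar\phi(z,\omega)}K .$$
This gives the first bound.

For Algorithm 2, put $A_K(\omega)=a_K(\lfloor G_K(\omega)\rfloor)$, $B_K(\omega)=\prod_{K<L\le m}\{1-A_L(\omega)\}$ and $\eta_K=1/\{K(K+1)\}$. With the convention $0/0=0$,
$$\psi(z,\omega)=\sum_{K=1}^mB_K(\omega+z)\,\frac{A_K(\omega+z)}{G_K(\omega+z)}\,\bar\phi_K(z,\omega).$$
These formulas prove the claim about points outside $C$.

By Lemma 3, $B_K(\omega+z)\le B_K(\omega)$. Let $j=\lfloor G_K(\omega+z)\rfloor$, so that $\lfloor G_K(\omega)\rfloor\ge j-1$. If $j\ge K$, then (3) and Lemma 3 give
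$$\frac{A_K(\omega+z)}{G_K(\omega+z)}\le\frac{a_K(j)}j\le\frac1K\Big\{\Big(1-\frac1K\Big)A_K(\omega)+\eta_K\Big\}.$$
If $j<K$, the left side is zero. Neither upper bound depends on $z$. Integrating $\bar\phi_K$ and using $t_K/K=\alpha/m$, we obtain
$$\int\psi(z,\omega)P_0(dz)\le\frac\alpha m\sum_{K=1}^m\Big\{\Big(1-\frac1K\Big)A_K(\omega)B_K(\omega)+\eta_KB_K(\omega)\Big\}.$$

When the algorithm is run on $\omega$, we have $A_KB_K=P(\hat K=K)$ and $B_K=P(\hat K\le K)$. Also $\sum_{K\ge L}\eta_K=1/L$. The last sum is therefore at most
$$P(\hat K=0)+\sum_{L=1}^mP(\hat K=L)\Big(1-\frac1L+\frac1L\Big)=1 .$$
∎

### B.3 Proof of Lemma 3

The right side of (3) is nondecreasing in both $j$ and $a_K(j-1)$. Since $a_K(K)>a_K(K-1)$, monotonicity follows by induction.

For $K=1$, we have $K^+=2$. For $K\ge2$, put $n=\lceil\sqrt{K\log_2(K+1)}\rceil\le K$. For $j\ge K+2n+2$,
$$\frac jK\Big(1-\frac1K\Big)\ge1-\frac1K+\frac{n+1}K=1+\frac nK\ge2^{n/K}.$$
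Also $a_K(K+2n+1)\ge a_K(K)\ge(K+1)^{-2}$. After $2n$ further steps,
$$a_K(K+4n+1)\ge\min\big\{1,\ 2^{2n^2/K}(K+1)^{-2}\big\}=1 .$$
Hence $K^+\le K+4n+1$, which gives the stated bound. ∎
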